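# Reversals in the optimal harvesting problem under increasing risk aversion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a more risk averse owner always harvests sooner in the plantation model of Pagnoncelli and Piazza, where trees mature in $n\ge2$ years and risk is measured by a nested weighted average of the expectation and the Conditional Value-at-Risk (CVaR). The answer is no. Give positive weight to both terms and let the CVaR level decrease to zero. We prove that the long-horizon reservation price crosses its limit infinitely often, so that at one fixed price increasingly risk averse owners alternate between cutting everything and cutting nothing. For Ornstein-Uhlenbeck prices this holds for all values of the parameters. For geometric Brownian motion it holds for every positive harvesting cost, provided the limiting problem has finite value. The second result rests on a closed formula for the long-horizon reservation price under any geometric random walk and spectral risk measure, again with positive cost and finite value. In that setting we also prove that the reservation price increases with the discount factor whenever the risk-adjusted price can rise.

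**Keywords** Forest management, risk aversion, reservation price, multiple stopping, Wiener-Hopf factorization.

## 1 Introduction

An owner who leaves mature timber standing gives up a known revenue for an uncertain one. One therefore expects risk aversion to bring the harvest forward. For a single rotation, Alvarez and Koskela [2006] confirm that higher risk aversion lowers the harvesting threshold. Pagnoncelli and Piazza [2012] study a plantation that is replanted after every cut, under nested coherent risk measures. Their conditions for cutting all mature trees become easier to satisfy as risk aversion grows. Those conditions look only one period ahead, however, while a cut also fixes the date at which the land can be used again. We ask whether the *exact* reservation price of their model decreases with risk aversion.

Failures of monotonicity are known in other models. Gong and Löfgren [2005] show that a mean-variance owner may choose a shorter or a longer rotation age than a risk neutral one, depending on the regeneration cost and the interest rate. Li, Mao, and Valimoradi [2025] find that a distribution-free newsvendor with a mean-CVaR criterion may order more as risk aversion increases. These results divide the parameters into regions with different behavior. We find infinitely many reversals for each admissible choice of the remaining parameters.

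Harvesting one plot is a multiple stopping problem whose refraction period is the maturity age. Threshold rules for such problems are studied by Carmona and Touzi [2008], Carmona and Dayanik [2008] and Leung, Yamazaki, and Zhang [2015], with thresholds determined recursively in the number of rights. For a single right, the explicit threshold is due to Darling, Liggett, and Taylor [1972] for random walks and to Mordecki [2002] for Lévy processes. Christensen and Lempa [2015] solve the continuous-time problem with infinitely many rights and exponential refraction periods, and remark that other distributions seem to admit no explicit solution. We obtain an explicit threshold, in discrete time, for infinitely many rights and a deterministic refraction period. To our knowledge both this formula and the infinite sequence of reversals are new.

Section 2 describes the model and Section 3 reduces it to an equation in the price alone. Section 4 gives the formula and the reversals for geometric Brownian motion (GBM). Section 5 proves the reversals for the Ornstein-Uhlenbeck (O-U) process. Section 6 identifies two parameters in which the reservation price is monotone, and Section 7 concludes. Proofs are in the Appendix.

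## 2 Model formulation

We use the age-class model of Pagnoncelli and Piazza [2012]. Trees mature at age $n\ge2$. The state $\mathbb X=(\bar x,x_n,\dots,x_1)$ lists the area of over-mature trees and the area of each age. After seeing the price $p(t)$, the owner cuts and replants an area $c(t)\in[0,\bar x(t)+x_n(t)]$, and

$$\bar x(t+1)=\bar x(t)+x_n(t)-c(t),\qquad x_{j+1}(t+1)=x_j(t),\qquad x_1(t+1)=c(t).$$

The benefit is $f(p(t))c(t)$, where $f(p)=p-K$ and $K\ge0$ is the cost of cutting and replanting a unit area. The original model has $K=0$. The discount factor is $\delta\in(0,1)$ and the last period is $T$.

Prices are driven by independent standard normal shocks $Z$, with distribution function $\Phi$:

$$p(t+1)=p(t)e^{\nu+\sigma Z},\qquad \nu=\mu-\sigma^2/2,\tag{GBM}$$

$$p(t+1)=\bar p+a(p(t)-\bar p)+\sigma\sqrt{\tfrac{1-a^2}{2\eta}}\,Z,\qquad a=e^{-\eta}.\tag{O-U}$$

Here $\sigma,\eta>0$. Both are of the form $p(t+1)=a(Z)p(t)+b(Z)$, with $a(Z)>0$ and a right-hand side that is nondecreasing in $Z$. Section 3 applies to any process of this form.

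## 3 Risk averse formulation

### 3.1 Conditional risk mappings

Writing values as profits, the dynamic programming equations for a risk measure $\rho$ are $V_{T+1}=0$ and

$$V_t(p,\mathbb X)=\max_c\Big\{f(p)c-\delta\rho_{|p}\big[-V_{t+1}(p(t+1),\mathbb X(t+1))\big]\Big\}.\tag{1}$$

We take $\rho$ to be spectral, that is, a mixture of CVaRs. There is then a law $Q$ such that $-\rho[-h(Z)]=\mathbb E_Qh(Z)$ for nondecreasing $h$.

Our main example is the weighted CVaR of Pagnoncelli and Piazza [2012],

$$\mathrm{WCVaR}_\alpha=\lambda\mathbb E+(1-\lambda)\mathrm{CVaR}_\alpha,\qquad 0<\lambda<1.$$

With $z_\alpha=\Phi^{-1}(1-\alpha)$, it satisfies

$$\mathbb E_Qh(Z)=\lambda\,\mathbb Eh(Z)+(1-\lambda)\,\mathbb E[h(Z)\mid Z<-z_\alpha].$$

Lowering $\alpha$ weakly raises the risk assigned to every loss. The family is thus totally ordered by risk aversion, and $\alpha=1$ is risk neutrality.

### 3.2 Dynamic programming formulation

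Put $Mh(p)=\delta\,\mathbb E_Qh(a(Z)p+b(Z))$. We assume $\mathbb E_Q|b(Z)|<\infty$ and

$$\beta:=\delta\,\mathbb E_Qa(Z)<1.\tag{2}$$

For O-U prices both conditions hold under the weighted CVaR.

The following preliminary lemma combines two familiar devices. One is the reduction of a monotone problem to a single worst-case law [Riedel, 2009]. The other is the exercise premium of multiple stopping [see, e.g., Ano, 2026].

**Lemma 3.1** *Assume (2). The objective in (1) is affine in $c$. Its slope $D_t(p)$ does not depend on $\mathbb X$, and all difference quotients of $D_t$ lie in $[1-\beta,1]$. As $T-t\to\infty$, $D_t$ converges to a function $D$ with the same bounds, and*

$$D=f-\sum_{k=1}^{n-1}M^kG,\qquad G=D^+.\tag{3}$$

Equation (3) says that cutting today earns $f$ and forfeits the next $n-1$ opportunities to cut. For O-U prices, and for geometric prices with $K>0$, the function $D$ has a unique zero $r\ge K$. We call $r$ the *reservation price*.

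We write $r(\alpha)$ for the reservation price under $\mathrm{WCVaR}_\alpha$. We write $r(0)$ for that of a risk neutral owner with discount factor

$$d=\lambda\delta.$$

The notation anticipates that $r(\alpha)\to r(0)$. An extreme price fall acts like the loss of the land, and its probability enters the discount factor as fire risk does in Reed [1984].

**Remark 3.1** Suppose $r(\alpha)-r(0)$ takes both signs arbitrarily close to $\alpha=0$. Then there are levels $\alpha_1>\alpha_2>\cdots$ such that, at the price $r(0)$, the odd-numbered owners strictly prefer to cut every mature tree and the even-numbered ones to cut none. By Lemma 3.1, any finite number of these reversals occurs for all sufficiently long finite horizons, in every state with mature trees.

Replanting is essential here. For a single rotation the value of a mature plot solves $v_t=\max\{f,Mv_{t+1}\}$. The value of waiting, and with it the reservation price, then falls as $\alpha$ decreases.

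## 4 Geometric Brownian Motion

For $K=0$, Pagnoncelli and Piazza [2012] show that the policy depends only on whether $\beta\le1$, a condition that is monotone in risk aversion. We take $K>0$.

Under $Q$ the log-price is a random walk that need not be Gaussian, so we solve the problem for arbitrary steps. Let $X=\log a(Z)$ and let $S_k$ be the sum of $k$ independent copies of $X$ under $Q$. Define

$$C_k=\delta^k\,\mathbb E_Q(e^{S_k}-1)^+.$$

This is the risk-adjusted value of an at-the-money call with maturity $k$.

**Theorem 4.1** *Suppose $p(t+1)=p(t)e^X$, $K>0$ and $\delta\,\mathbb E_Qe^X<1$. Then*

$$r=K\exp\Big(\sum_{k\ge1}\frac{C_k}{k}-\sum_{k\ge1}\frac{C_{nk}}{k}\Big).\tag{4}$$

Let $N$ be independent of the walk, with $\mathbb P(N\ge k)=\delta^k$. By the identity of Spitzer [1956], formula (4) can be written

$$r=K\;\frac{\mathbb E_Q\max_{0\le k\le N}e^{S_k}}{\mathbb E_Q\max_{0\le nk\le N}e^{S_{nk}}}.$$

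The numerator gives the classical single-rotation threshold. Replanting divides it by the same quantity for prices observed once per rotation.

For risk neutral GBM the terms are

$$C_k=\delta^k\Big[e^{\mu k}\Phi\big((\tfrac\mu\sigma+\tfrac\sigma2)\sqrt k\big)-\Phi\big((\tfrac\mu\sigma-\tfrac\sigma2)\sqrt k\big)\Big].$$

We now state the main result of this section.

**Theorem 4.2** *Assume GBM prices, $K>0$, $0<\lambda<1$ and $\lambda\delta e^\mu<1$. Using the principal square root, define*

$$\gamma+i\xi=\frac{-\nu+\sqrt{\nu^2+2\sigma^2(-\log d+2\pi i/n)}}{\sigma^2},$$

*so that $\gamma>1$ and $\xi>0$. Then (2) holds for small $\alpha$, and there are constants $\Gamma>0$ and $\varphi$ such that, as $\alpha\to0$,*

$$\log\frac{r(\alpha)}{r(0)}=\Gamma e^{-\gamma\sigma z_\alpha}\big[\cos(\xi\sigma z_\alpha+\varphi)+o(1)\big].$$

*In particular $r(\alpha)-r(0)$ changes sign infinitely often.*

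### 4.1 Numerical illustration and insights

The oscillations die out as $\alpha\to0$, but the early ones can be large. Take $n=2$, $\delta=0.96$, $\lambda=1/2$ and $\mu=0.03$, and let $\sigma\to0$.

For $\alpha=\Phi(-\mu/\sigma)$, the step $X$ converges under $Q$ to $\mu$ or $0$ with equal probabilities. For $\alpha=\Phi(-2\mu/\sigma)$ it converges to $\pm\mu$. The series (4) converges along with it, by dominated convergence.

In each case $1+\delta\,\mathbb E_Qe^{\theta X}$ factors explicitly, with positive-side factor $1+se^{\theta\mu}$. For example,

$$1+0.48(e^{\theta\mu}+e^{-\theta\mu})=0.64\,(1+\tfrac34e^{\theta\mu})(1+\tfrac34e^{-\theta\mu}).$$

Formula (4) then gives $r-K=K(e^\mu-1)s/(1+s)$.

| $\alpha$ | $1$ | $\Phi(-\mu/\sigma)$ | $\Phi(-2\mu/\sigma)$ | $0$ |
|---|---|---|---|---|
| $s$ | $24/25$ | $12/37$ | $3/4$ | $12/25$ |
| $s/(1+s)$ | $0.490$ | $0.245$ | $0.429$ | $0.324$ |

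*Table 1: The margin $r-K$ in units of $K(e^\mu-1)$, as $\sigma\to0$. Risk aversion increases from left to right.*

The third owner is more risk averse than the second, yet demands a margin 75% larger before cutting.

The reason can be read in (3). A deeper price fall lowers the value of next year's opportunity, which favors cutting now. It also lowers the value of the later opportunities that next year's cut would forfeit, which favors waiting. These effects alternate in sign, and the depth of the fall determines which one dominates.

## 5 Ornstein-Uhlenbeck process

For mean-reverting prices a cost only shifts $\bar p$, so the next theorem covers the original model with $K=0$. We have no analogue of (4), and the proof works directly with (3).

**Theorem 5.1** *Assume O-U prices and $0<\lambda<1$, and put $\omega=a^{n-2}\sqrt{1-a^2}$. There are a positive function $\Gamma$ and a continuous function $\Psi$ such that, as $\alpha\to0$,*

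$$r(\alpha)-r(0)=\Gamma(z_\alpha)\big[\Psi(\log z_\alpha)+o(1)\big],\qquad \log\Gamma(z)\sim-\frac{\omega^2z^2}{2(1-\omega^2)}.$$

*The function $\Psi$ has period $n\eta$ and mean zero, and is not identically zero. In particular $r(\alpha)-r(0)$ changes sign infinitely often, for all $n\ge2$, $\eta>0$, $\sigma>0$, $\delta\in(0,1)$, $\bar p$ and $K$.*

### 5.1 Policy insights

In both models the oscillation is tied to the length of a rotation. Under GBM its leading term is periodic in the size $z_\alpha$ of the feared shock. Under O-U it is periodic in the logarithm of that size. Mean reversion shrinks a deviation by $e^{-n\eta}$ during one rotation, and the pattern repeats when the shock is multiplied by $e^{n\eta}$.

**Remark 5.1** Theorem 5.1 of Pagnoncelli and Piazza [2012] states that cutting is optimal when $f-Mf\ge0$, provided a coefficient $b$ defined there is nonnegative. That statement needs correction, and we do not use it. For $n\ge3$ the recursion in the proof of Lemma 3.1 gives

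$$D_{T-2}=f-M\max\{f,Mf^+\}<f-Mf.$$

Waiting is therefore strictly better at the price where $f=Mf$. The one-period test omits the option of waiting again.

## 6 Extension to other parameters and risk measures

Formula (4) applies to every spectral risk measure, and it also yields positive results. The measure of Wang [2000] with parameter $\zeta\ge0$ is the spectral measure for which $Q$ is normal with mean $-\zeta$ and variance one. Larger $\zeta$ means more risk aversion.

**Theorem 6.1** *Under the assumptions of Theorem 4.1, the following hold throughout the range where (2) is satisfied.*

1. *If $Q(X>0)>0$, then $r$ is strictly increasing in $\delta$.*
2. *For GBM prices and Wang's risk measure, $r$ is strictly decreasing in $\zeta$.*

Part 1 is not evident from (4), since both series increase with $\delta$. For GBM with $\delta e^\mu<1$ it gives $r(0)<r(1)$. The reversals of Theorem 4.2 therefore eventually take place below the risk neutral reservation price.

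Part 2 shows that the usual intuition is correct when risk aversion only lowers the drift. A model that represents risk aversion in this way cannot detect the reversals.

## 7 Conclusions

With replanting, the order of owners by risk aversion need not agree with their order by willingness to cut. Under the weighted CVaR with $0<\lambda<1$, the long-horizon decision reverses infinitely often as $\alpha\to0$. This holds for every O-U process, and for every GBM with $K>0$ and $\lambda\delta e^\mu<1$. For geometric prices satisfying (2) with $K>0$, the reservation price has the closed form (4).

Two questions remain open. Our results do not cover the pure CVaR, $\lambda=0$. Nor have we shown that $r(\alpha)\le r(1)$ for every $\alpha$. For GBM, formula (4) turns both questions into inequalities between explicit series.

## Appendix

Throughout, $A(y)=1+y+\dots+y^{n-1}$ and $w_k=1-n\mathbf 1_{\{n\mid k\}}$. For $|y|<1$ we have $\log A(y)=\sum_{k\ge1}w_ky^k/k$, and the exponent in (4) is $\sum_k w_kC_k/k$.

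### Proof of Lemma 3.1

Let $v_t=0$ for $t>T$ and $v_t=\max\{f+M^nv_{t+n},Mv_{t+1}\}$ for $t\le T$. These functions are nondecreasing. Put $y_0=\bar x+x_n$ and $y_j=x_{n-j}$ for $1\le j<n$. We claim that

$$V_t=\sum_{j=0}^{n-1}y_jM^jv_{t+j}.$$

If this holds at $t+1$, then $V_{t+1}$ is nondecreasing in the price, so the risk term in (1) equals $MV_{t+1}$. The objective becomes

$$c\,(f+M^nv_{t+n})+(y_0-c)Mv_{t+1}+\sum_{j=1}^{n-1}y_jM^jv_{t+j}.$$

This proves the claim and shows that $D_t=f+M^nv_{t+n}-Mv_{t+1}$.

Put $G_t=v_t-Mv_{t+1}$, which equals $D_t^+$ for $t\le T$ and zero afterwards. Telescoping gives

$$F_t:=f-D_t=\sum_{k=1}^{n-1}M^kG_{t+k}.$$

We show by backward induction that $F_t$ is nondecreasing and $\beta$-Lipschitz. First, $F_T=0$. If the claim holds after time $t$, every $G_s$ with $s>t$ is nondecreasing. Write $F_t=MH$ with $H=\sum_{k=0}^{n-2}M^kG_{t+1+k}$. Then

$$H+M^{n-1}G_{t+n}=G_{t+1}+F_{t+1}=\max\{f,F_{t+1}\}.$$

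The right side is 1-Lipschitz and both terms on the left are nondecreasing. Hence $H$ is nondecreasing and 1-Lipschitz, and the claim follows for $F_t=MH$.

Finally, $v_t$ increases with $T-t$ and is bounded by $\sum_kM^kf^+$, which is finite by (2). Monotone convergence gives the limit $D$ and equation (3). ∎

### Proof of Theorem 4.1

We use the algebraic form of the Wiener-Hopf factorization [Spitzer, 1956; Baxter, 1960]. Work in the variable $x=\log p$. The signed measures $m$ with $\int(1+e^y)\,|m|(dy)<\infty$ form a commutative Banach algebra under convolution. They act on functions bounded by a multiple of $1+e^x$ through $mh(x)=\int h(x+y)\,m(dy)$.

The operator $M$ corresponds to $\delta$ times the law of $X$, and $\|M^k\|=\delta^k+\beta^k$. Hence $\ell=\sum_kw_kM^k/k$ converges, and $A(M)=\exp\ell$. Let $\ell_+$ and $\ell_-$ be the restrictions of $\ell$ to $(0,\infty)$ and $(-\infty,0]$.

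Equation (3) reads $A(M)G=f+D^-$, where $D^-=\max\{-D,0\}$. Applying $\exp(-\ell_+)$ gives

$$\exp(\ell_-)\,G=\exp(-\ell_+)f+\exp(-\ell_+)D^-.$$

Evaluate this at $x=\log r$. The left side is zero, because $G$ vanishes on $(-\infty,\log r]$ and $\exp(\ell_-)$ is carried by $(-\infty,0]$. The last term is zero, because $D^-$ vanishes on $[\log r,\infty)$ and $\exp(-\ell_+)$ is carried by $[0,\infty)$. Therefore

$$r\exp\Big(-\int e^y\,\ell_+(dy)\Big)=K\exp\big(-\ell_+(\mathbb R)\big).$$

Thus $\log(r/K)=\int(e^y-1)\,\ell_+(dy)=\sum_kw_kC_k/k$. ∎

### Proof of Theorem 4.2

Put $z=z_\alpha$ and $q=\nu-\sigma z$. Write $\delta\,\mathbb E_Qe^{\theta X}=m(\theta)+\tau(\theta)$, where

$$m(\theta)=d\,e^{\nu\theta+\sigma^2\theta^2/2},\qquad \tau(\theta)=\delta(1-\lambda)\,\mathbb E[e^{\theta X}\mid Z<-z].$$

For $\operatorname{Re}\theta\ge0$ we have $|\tau(\theta)|\le e^{q\operatorname{Re}\theta}$. Since $m(1)<1$, condition (2) holds for large $z$. We can also fix $c_0>1$ with $m(c_0)<1$.

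Insert the identity

$$(e^x-1)^+=\frac1{2\pi i}\int_{\operatorname{Re}\theta=c_0}\frac{e^{\theta x}}{\theta(\theta-1)}\,d\theta$$

into (4). For large $z$ we have $m(c_0)+\tau(c_0)<1$, so Fubini's theorem gives

$$\log\frac{r(\alpha)}{r(0)}=\frac1{2\pi i}\int_{\operatorname{Re}\theta=c_0}\frac{\log A(m+\tau)-\log A(m)}{\theta(\theta-1)}\,d\theta.\tag{5}$$

The zeros of $A(m(\theta))$ are the points

$$\theta_j^\pm=\frac{-\nu\pm\sqrt{\nu^2+2\sigma^2(-\log d+2\pi ij/n)}}{\sigma^2},\qquad j\in\mathbb Z,\ n\nmid j,$$

and they are simple. Every $\theta_j^-$ has negative real part. The real part of $\theta_j^+$ increases strictly with $|j|$, and the same formula with $j=0$ gives a real number larger than $c_0$. So the zeros in the right half-plane with smallest real part are $\theta_1=\gamma+i\xi$ and its conjugate.

Choose $c_0<c_1<\gamma<c_2<\operatorname{Re}\theta_2^+$ with $2c_1>\gamma$. The function $m$ tends to zero as $|\operatorname{Im}\theta|\to\infty$, uniformly in vertical strips. Hence $A(m)$ is bounded away from zero on $c_0\le\operatorname{Re}\theta\le c_1$.

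For large $z$, the numerator in (5) therefore extends to this strip as the principal logarithm of $A(m+\tau)/A(m)$. It equals

$$\tau\,\frac{A'(m)}{A(m)}+O\big(e^{2q\operatorname{Re}\theta}\big)$$

uniformly there. Move the line of integration to $c_1$, where the remainder contributes $O(e^{2qc_1})$. Then move the line for the first term to $c_2$, where the integral is $O(e^{qc_2})$. Both errors are $o(e^{\gamma q})$. The two poles crossed give

$$\log\frac{r(\alpha)}{r(0)}=-2\operatorname{Re}\frac{\tau(\theta_1)}{m'(\theta_1)\,\theta_1(\theta_1-1)}+o(e^{\gamma q}).$$

Conditionally on $Z<-z$, the variable $Z+z$ is negative and tends to zero in probability. Hence $\tau(\theta_1)=\delta(1-\lambda)e^{\theta_1q}(1+o(1))$. The theorem follows with

$$\Gamma e^{-i\varphi}=-\frac{2\delta(1-\lambda)e^{\nu\theta_1}}{m'(\theta_1)\,\theta_1(\theta_1-1)}\ne0.\qquad∎$$

### Proof of Theorem 5.1

Rescale prices and benefits so that the state follows $x\mapsto ax+sZ$, with $s=\sqrt{1-a^2}$, and $f(x)=x-x_f$. Let $\pi$ be the standard normal law and $\|\cdot\|$ the norm of $L^1(\pi)$. With $z=z_\alpha$ we have $M=L+R$, where

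$$Lh(x)=d\,\mathbb Eh(ax+sZ),\qquad Rh(x)=\delta(1-\lambda)\,\mathbb E[h(ax+sZ)\mid Z<-z].$$

Both operators preserve nondecreasing functions. Also, $L$ is symmetric with respect to $\pi$, and $\pi L=d\,\pi$. Put

$$B=\sum_{k=1}^{n-1}L^k,\qquad B'=\sum_{k=1}^{n-1}M^k-B.$$

Let $D_z$, $G_z$ and $x_z$ be the solution of (3), its positive part and its zero. Let $D$, $G$ and $x_0$ be the same objects with $L$ in place of $M$. Both $G$ and $G_z$ lie between $0$ and $f^+$. The zeros $x_z$ stay bounded as $z\to\infty$, by the slope bound and because $D_z(x_f)$ is bounded.

Below, $C$ and $\vartheta$ denote positive constants independent of $z$. Let $\Pi$ be the indicator of $(x_0,\infty)$ and $\iota$ the unit mass at $x_0$. Let $b_0$ be the density of $\iota B$ with respect to $\pi$. It is a finite sum of ratios of normal densities, and $b_0(x)\le Ce^{-\vartheta x^2}$. Define $\kappa>0$ by $a^\kappa=d$.

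We first construct the measure that converts a perturbation of (3) into a change of the threshold.

**Lemma A.1** *There is a bounded function $u$ with $u+\Pi(b_0+Bu)=0$. As $x\to\infty$,*

$$x^\kappa u(x)=\Psi_0(\log x)+o(1),$$

*where $\Psi_0$ is continuous, has period $n\eta$ and mean zero, and is not identically zero.*

*Proof.* The equation $W=(1-\Pi)LW+\Pi L^nW-\Pi b_0$ has a bounded solution, by contraction. Put $u=W-LW$. Then $Bu=LW-L^nW$, and $u$ solves the required equation.

Let $h=A(L)u$. On $(x_0,\infty)$ it equals $-b_0$. On $(-\infty,x_0]$ it equals $Bu$, where $u$ is bounded and carried by $(x_0,\infty)$. Hence $|h(x)|\le Ce^{-\vartheta x^2}$ on the whole line.

For $k\in\mathbb Z$, let $e_k=1$ if $k\equiv0$, $e_k=-1$ if $k\equiv1$, and $e_k=0$ otherwise, modulo $n$. Since $1/A(y)=\sum_{k\ge0}e_ky^k$,

$$x^\kappa u(x)=\sum_{k\ge0}e_k(a^kx)^\kappa h_k(a^kx),\qquad h_k(y)=\mathbb Eh\big(y+\sqrt{1-a^{2k}}\,Z\big).$$

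The functions $h_k$ have a common Gaussian bound and converge uniformly to $H(y)=\mathbb Eh(y+Z)$. The terms with $a^kx$ outside a large compact subset of $(0,\infty)$ have a uniformly small sum. The remaining terms are bounded in number, and their indices tend to infinity with $x$. The asymptotic formula follows, with

$$\Psi_0(\log x)=\sum_{k\in\mathbb Z}e_k(a^kx)^\kappa H(a^kx).$$

This is a harmonic sum of the kind studied by Flajolet, Gourdon, and Dumas [1995]. It is continuous and $n\eta$-periodic. Its mean is zero because any $n$ consecutive $e_k$ sum to zero.

It remains to exclude $\Psi_0\equiv0$. Put $\Lambda=\iota+u\pi$ and $\chi=\Lambda A(L)$. By symmetry of $L$ and the equation for $u$, the measure $\chi$ is carried by $(-\infty,x_0]$.

For a measure $m$ write $\tilde m(\theta)=\int e^{\theta x-\theta^2/2}m(dx)$. Then $\widetilde{mL}(\theta)=d\,\tilde m(a\theta)$, and so

$$\tilde\Lambda(\theta)=\sum_{k\ge0}e_kd^k\tilde\chi(a^k\theta),\qquad \tilde\chi(\theta)=H(\theta)+\sum_{j=0}^{n-1}d^j\,\tilde\iota(a^j\theta).$$

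For $\theta>0$, extend the first sum to all $k\in\mathbb Z$. The terms in $\tilde\iota$ cancel, again because $n$ consecutive $e_k$ sum to zero. The extended sum therefore equals $\theta^{-\kappa}\Psi_0(\log\theta)$. If $\Psi_0\equiv0$, then

$$\tilde\Lambda(\theta)=-\sum_{k\le-1}e_kd^k\tilde\chi(a^k\theta).\tag{6}$$

The support of $\chi$ gives $|\tilde\chi(\theta)|\le C\exp(x_0\operatorname{Re}\theta-\operatorname{Re}\theta^2/2)$ for $\operatorname{Re}\theta\ge0$. Thus (6) extends analytically to $|\arg\theta|<\pi/4$. For any fixed $a'\in(1,a^{-2})$ it yields

$$|\tilde\Lambda(\theta)|\le C\exp(-a'\operatorname{Re}\theta^2/2)\qquad\text{for }|\arg\theta|\le\pi/8,\ |\theta|\ge1.$$

Now consider

$$N(\theta)=\int e^{\theta(x-x_0)}\Lambda(dx)=e^{\theta^2/2-\theta x_0}\tilde\Lambda(\theta).$$

This function is entire of order at most two. It tends to zero at infinity in the sector $|\arg\theta|\le\pi/8$. It is bounded for $\operatorname{Re}\theta\le0$, because $\Lambda$ is carried by $[x_0,\infty)$.

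The two remaining sectors have opening $3\pi/8<\pi/2$, so $N$ is bounded there by the Phragmén-Lindelöf principle. Liouville's theorem gives $N\equiv0$. But $N(\theta)\to\Lambda(\{x_0\})=1$ as $\theta\to-\infty$, a contradiction. ∎

We return to the theorem. Put

$$m=n-2,\qquad \omega=a^ms,\qquad \varepsilon=\exp\Big(-\frac{\omega^2z^2}{2(1-\omega^2)}\Big).$$

Every nonnegative nondecreasing function $h$ satisfies

$$h(x)\le\|h\|/\Phi(-x),\qquad\text{and hence}\qquad|\Lambda|h\le C\|h\|.\tag{7}$$

*Step 1: size of the perturbation.* The kernel $B'$ is a sum of products of at most $n-1$ factors $L$ and $R$, each containing an $R$. Start from $\pi$, and consider a product whose last $R$ is followed by $j\le m$ factors $L$.

Replace the last conditioned shock by $-z$ and the earlier ones by unconditioned shocks. This increases the final state stochastically, and makes it normal with mean $-a^jsz$ and variance $1-a^{2j}s^2$. For $y\ge x_f$ and large $z$ we get

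$$(\pi B')\big((y,\infty)\big)\le C\exp\Big(-\frac{(y+\omega z)^2}{2(1-\omega^2)}\Big).\tag{8}$$

The only product with $j=m$ is $RL^m$, and the others have a strictly larger exponent. Therefore

$$\|B'f^+\|\le\varepsilon^{1+o(1)},\qquad\|(B'-RL^m)f^+\|\le\varepsilon^{1+\vartheta}.\tag{9}$$

*Step 2: an a priori bound.* Let $\Delta=D_z-D$ and $g=B'G_z\ge0$. Write $G_z-G=h\Delta$ with a measurable function $0\le h\le1$. Subtracting the two versions of (3) gives

$$\Delta+B(h\Delta)=-g.\tag{10}$$

Put $W=\sum_{k\ge0}L^k(h\Delta)$ and $Y=\sum_{k\ge0}L^kg$. Then

$$\Delta=-g-LW+L^nW,\qquad W=(1-h)LW+hL^nW-hg.$$

Since $Y=g+LY$ and $L^nY\le LY$, the function $\psi=(|W|-Y)^+$ satisfies $\psi\le(1-h)L\psi+hL^n\psi$. It has at most linear growth. For large $C$, the operator $L$ is a strict contraction in the supremum norm with weight $C+|x|$. Hence $\psi=0$, and so $|\Delta|\le2Y$.

The function $Y$ is nondecreasing, and $\|Y\|=\|g\|/(1-d)$. By (7) and (9),

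$$|\Delta(x)|\le2Y(x)\le\varepsilon^{1+o(1)}/\Phi(-x),\tag{11}$$

uniformly in $x$. The slope bound of Lemma 3.1 then gives $|x_z-x_0|\le\varepsilon^{1+o(1)}$.

*Step 3: linearization.* Write $G_z-G=\Pi\Delta+e$. The error $e$ is carried by the interval between $x_0$ and $x_z$, and $|e|\le|\Delta|$. Thus $\|e\|\le\varepsilon^{2+o(1)}$.

The equation for $u$ implies $\Lambda(\Delta+B\Pi\Delta)=\Delta(x_0)$. Integrating (10) against $\Lambda$ therefore gives

$$\Delta(x_0)=-\Lambda B'G-\Lambda B'(G_z-G)-\Lambda Be.$$

The last term is at most $\varepsilon^{2+o(1)}$ in absolute value, because $\Lambda B$ has the bounded density $b_0+Bu$.

For the middle term, use $|G_z-G|\le H_z:=\min\{f^+,2Y\}$. The function $H_z$ is nondecreasing and vanishes below $x_f$. By (11) it is at most $\varepsilon^{3/4+o(1)}$ below $\omega z/2$. Splitting at that point and using (7) and (8),

$$|\Lambda B'(G_z-G)|\le C\|B'H_z\|\le\varepsilon^{7/4+o(1)}+\varepsilon^{9/4+o(1)}.$$

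In the first term, (7) and (9) let us replace $B'$ by $RL^m$ with error $O(\varepsilon^{1+\vartheta})$.

The atom of $\Lambda$ also contributes $O(\varepsilon^{1+\vartheta})$. Indeed, the state reached from $x_0$ under $RL^m$ is dominated by a normal variable with mean $a^{m+1}x_0-\omega z$ and variance $1-a^{2m}<1-\omega^2$. This variable is constant when $m=0$. We conclude that

$$D_z(x_0)=\Delta(x_0)=-\int u\,d\Theta_z+O(\varepsilon^{1+\vartheta}),\qquad \Theta_z=(RL^mG)\,\pi.\tag{12}$$

*Step 4: concentration.* Let $U_0$ and $Z''$ be standard normal, let $Z'$ have the law of $Z$ given $Z<-z$, and take the three independent. Put

$$U=a^{m+1}U_0+\sqrt{1-a^{2m}}\,Z'',$$

which is centered normal with variance $1-\omega^2$. For a Borel set $I$,

$$\Theta_z(I)=\delta(1-\lambda)d^m\,\mathbb E\big[\mathbf 1_I(U_0)\,G(U+\omega Z')\big].$$

We have $(1-\delta a)(x-x_0)^+\le G(x)\le(x-x_f)^+$. Also, $-z-1\le Z'\le-z$ with probability tending to one. Hence $\Theta_z(\mathbb R)=\varepsilon^{1+o(1)}$.

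Write $U_0=a^{m+1}U/(1-\omega^2)+U'$, where $U'$ is centered normal, possibly zero, and independent of $U$. Put $x_*=a^{m+1}\omega/(1-\omega^2)>0$ and fix $t>0$.

The integrand vanishes unless $U>\omega z+x_f$. If in addition $|U_0-x_*z|>tz$ and $z$ is large, then either $|U'|>tz/2$ or $U>(\omega+t')z$, where $t'=t(1-\omega^2)/(2a^{m+1})$. Gaussian tail bounds give

$$\Theta_z\{x:|x-x_*z|>tz\}\le\varepsilon^{1+\vartheta(t)}\qquad\text{for some }\vartheta(t)>0.$$

Now use Lemma A.1, the boundedness of $u$ and the uniform continuity of $\Psi_0$. Letting $z\to\infty$ and then $t\to0$,

$$\int u\,d\Theta_z=\Theta_z(\mathbb R)\,(x_*z)^{-\kappa}\big[\Psi_0(\log(x_*z))+o(1)\big].$$

The error in (12) is negligible relative to $\Theta_z(\mathbb R)z^{-\kappa}$. By Lemma 3.1, $x_z-x_0$ equals $-D_z(x_0)$ times a number in $[1,1/(1-\delta a)]$. Undoing the rescaling proves the theorem, with $\Psi(t)=\Psi_0(t+\log x_*)$. ∎

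### Proof of Theorem 6.1

*Part 1.* We first show that every random walk with $\mathbb EX^+<\infty$ satisfies

$$\sum_{k\ge1}w_ky^k\,\mathbb ES_k^+\ge0\qquad(0<y<1).\tag{13}$$

The argument is a one-sided version of the hypermetric inequalities for cut metrics [Deza and Laurent, 1997].

Let $(b_t)$ be a finite sequence in $\{0,\pm1\}$ whose nonzero terms alternate in sign. After a global sign change, the first nonzero term is $+1$. For $e_t\in\{0,1\}$ put $J=\sum b_te_t$ and $J'=\sum b_t^2e_t$. The sum of the terms preceding a $+1$ is $0$, and the sum preceding a $-1$ is $1$. Hence

$$\sum_{s<t}b_sb_t(1-e_s)e_t=-\frac{J'-J}2-\frac{J^2-J'}2=\frac{J-J^2}2\le0,$$

because $J$ is an integer. Taking $e_t=\mathbf 1_{\{S_t>x\}}$ and integrating over $x$ gives $\sum_{s<t}b_sb_t(S_t-S_s)^+\le0$.

Fix $1\le i<n$ and let $b_t=\mathbf 1_{\{t\equiv0\}}-\mathbf 1_{\{t\equiv i\}}$, modulo $n$. Split $\{0,\dots,N-1\}$ into blocks by cutting each link independently with probability $1-y$. Apply the last inequality in every block and take expectations:

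$$\sum_{0\le s<t<N}b_sb_t\,y^{t-s}\,\mathbb ES_{t-s}^+\le0.$$

Divide by $N$ and let $N\to\infty$. This gives

$$\sum_{k\ge1}\big(2\cdot\mathbf 1_{\{k\equiv0\}}-\mathbf 1_{\{k\equiv i\}}-\mathbf 1_{\{k\equiv-i\}}\big)\,y^k\,\mathbb ES_k^+\le0.$$

Summed over $i$, the coefficients equal $-2w_k$. This proves (13).

For $0<\theta<1$, let $\mathbb E_\theta$ refer to the step law tilted by $e^{\theta X}$, and put $y_\theta=\delta\,\mathbb E_Qe^{\theta X}<1$. Since $(e^x-1)^+=\int_0^1x^+e^{\theta x}d\theta$, formula (4) and inequality (13) give

$$\delta\,\frac{\partial\log r}{\partial\delta}=\sum_kw_kC_k=\int_0^1\sum_kw_ky_\theta^k\,\mathbb E_\theta S_k^+\,d\theta\ge0.$$

The monotonicity is strict because $\log(r/K)$ is a power series in $\delta$ with a positive linear coefficient.

*Part 2.* Under $Q$ the step is normal with mean $\nu'=\nu-\sigma\zeta$. Put $v=(\nu'+\sigma^2)/\sigma$. Differentiating (4) gives

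$$\frac{\partial\log r}{\partial\nu'}=\sum_kw_k\beta^k\,\Phi(v\sqrt k).$$

The function $j(y)=\sum_kw_ky^k=yA'(y)/A(y)$ is positive and increasing on $(0,1)$. Indeed, it is the mean of the law on $\{0,\dots,n-1\}$ with weights proportional to $y^k$.

The formula of Craig [1991] states that $\Phi(-x)=\pi^{-1}\int_0^{\pi/2}e^{-x^2/(2\sin^2t)}dt$ for $x\ge0$. It follows that

$$I:=\sum_kw_k\beta^k\,\Phi(-|v|\sqrt k)=\frac1\pi\int_0^{\pi/2}j\big(\beta e^{-v^2/(2\sin^2t)}\big)\,dt\in\big(0,j(\beta)/2\big].$$

The derivative equals $I$ if $v\le0$ and $j(\beta)-I$ if $v>0$. It is positive in both cases. ∎
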